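\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Log}{Log}
\newcommand{\wa}{\omega_{\mathrm a}}
\newcommand{\wb}{\omega_{\mathrm b}}
\newcommand{\wc}{\omega_{\mathrm c}}

\title{Sensitivity Integrals of the Quasiperiodic Disturbance Observer:\\
A Short Proof for Filters of Gain at Most One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bode sensitivity integral balances disturbance attenuation against
amplification in a feedback loop. Muramatsu obtained continuous-time and
discrete-time versions of it for the quasiperiodic disturbance observer, whose
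loop contains a delayed finite-impulse-response filter normalized to gain at most
one. This paper derives both formulas under that normalization from a single
factorization. The sensitivity function is a first-order rational function, which
supplies the whole integral, times a delay factor, which supplies nothing. No
separate stability analysis is needed. The formulas hold on every vertical line
in the closed right-half plane, as an improper integral, and on every circle
$|z|=\varepsilon\geq1$, respectively. An example shows that the discrete-time
formula can fail if the filter is normalized by its DC gain instead.
\end{abstract}

\section{Introduction}
A feedback loop with open-loop transfer function $\Gamma(s)$ attenuates a
disturbance at the frequencies where the sensitivity function
$S(s):=1/(1+\Gamma(s))$ is small. The total attenuation available is limited. If
$\Gamma$ is rational and strictly proper, has no poles in the open right-half
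plane, and gives a stable closed loop, then
\begin{equation}\label{eq:bode}
\int_0^\infty\ln|S(j\omega)|\,d\omega=-\frac{\pi}{2}\lim_{s\to\infty}s\Gamma(s)
\end{equation}
\citep{Bode1945,FL1985}. This constraint is known as the waterbed effect.
Discrete-time counterparts are due to \citet{SungHara1988} and
\citet{Mohtadi1990}. For rational loops, \citet{WuJonckheere1992} and
\citet{Emami2019} gave elementary proofs that integrate the finitely many factors
of $S$ directly.

Loops designed against periodic disturbances contain time delays and are not
rational. Examples are repetitive control \citep{Hara1988} and the quasiperiodic
disturbance observer (QDOB) of \citet{Muramatsu2025}, for which
\begin{equation}\label{eq:Gamma}
\Gamma(s)=\frac{\wc L}{2}\,\frac{1+\Phi(s)}{1-\Phi(s)}\,\frac{\wb}{s+\wb},
\qquad \wb,\wc,L>0,
\end{equation}
and the filter $\Phi(s)$ is a polynomial in a delay $e^{-Ts}$.

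The Bode integral has been extended to a rational loop in series with a delay
\citep{FL1987}, to more general delay systems \citep{Gomez1998}, and to
fractional-order control \citep{Chang2022}. \citet{Muramatsu2026} observed that
these extensions do not cover \eqref{eq:Gamma}, and evaluated the integral for the
QDOB in Theorems~3.1 and~3.2 of that paper. That is the only earlier proof we
know. Its continuous-time part uses two preparatory lemmas and the stability
analysis of \citet{Muramatsu2025}. It then closes the contour with a semicircle
whose radius is coupled to its abscissa, replaces $\log(1+\Gamma)$ by $\Gamma$ on
the arc through a remainder estimate, and finds the nonzero limit of the arc
integral by dominated convergence.

This paper gives a shorter proof of both theorems, for any real polynomial filter
with at least one sample of delay and gain at most one. The gain bound is the
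normalization adopted by \citet{Muramatsu2026}; Remark~\ref{rem:norm} discusses
one display there that departs from it. The idea is to divide $S$ by the
sensitivity function of the loop with $\Phi=0$ before integrating. The quotient
visibly has no zeros or poles in the open right-half plane, and its logarithm
decays exponentially in $\re s$. The two theorems are proved in full in
Appendices~\ref{app:lem}--\ref{app:dt}. The only tools from complex analysis used
there are the Schwarz lemma, Cauchy's theorem for a rectangle, and the mean value
property.

\section{Preliminaries}\label{sec:pre}
We recall the part of the QDOB that enters its sensitivity function. Let $T>0$ be
the sampling time. The filter of \citet{Muramatsu2026} is $\Phi(s)=p(e^{-Ts})$,
where
\begin{subequations}\label{eq:p}
\begin{align}
p(\xi)&:=\xi^{\kappa}\prod_{i=1}^{l}\frac{1}{\gamma_i}
\sum_{n=-N}^{N}\alpha_i(n)\,\xi^{(N-n)\bar U_i},\\
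\gamma_i&:=\max_{\Omega\in[0,\pi]}
\Bigl|\alpha_i(0)+2\sum_{n=1}^N\alpha_i(n)\cos n\Omega\Bigr|.\label{eq:gamma}
\end{align}
\end{subequations}
Stage $i$ has sampling time $U_i>0$ and cutoff frequency $\omega_i>0$, with
$U_1=T$ and $\omega_l=\wa$. The exponents are the integers
$\bar U_i=\mathrm{round}(U_i/T)$ and
$\kappa=\mathrm{round}(L/T)-N\sum_i\bar U_i\geq1$. The coefficients
\begin{equation}\label{eq:alpha}
\alpha_i(n)=\Bigl(0.42+0.5\cos\frac{n\pi}{N}+0.08\cos\frac{2n\pi}{N}\Bigr)
\frac{\sin(nU_i\omega_i)}{n\pi},\qquad \alpha_i(0)=\frac{U_i\omega_i}{\pi},
\end{equation}
are real and even in $n$. At $\xi=e^{j\theta}$, the $i$th sum in the product
therefore has modulus
$|\alpha_i(0)+2\sum_{n=1}^N\alpha_i(n)\cos(n\bar U_i\theta)|\leq\gamma_i$. Hence
\begin{equation}\label{eq:P}
p\text{ is a real polynomial},\qquad p(0)=0,\qquad
|p(\xi)|\leq1\ \text{ for }|\xi|=1.
\end{equation}
The theorems below use nothing else about the filter.

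Put
\begin{equation}\label{eq:F}
K:=\frac{\wb\wc L}{2},\qquad
F(s,\xi):=\Bigl(1+\frac{K}{s+\wb}\,\frac{1+p(\xi)}{1-p(\xi)}\Bigr)^{-1}.
\end{equation}
The discrete-time QDOB arises from the substitutions $e^{-Ts}\to z^{-1}$ in the
filter and $s\to(1-z^{-1})/T$ in the rational part. Thus the continuous-time and
discrete-time sensitivity functions are
\begin{equation}\label{eq:S}
S(s)=F(s,e^{-Ts}),\qquad
\tilde S(z)=F\Bigl(\frac{1-z^{-1}}{T},\,z^{-1}\Bigr).
\end{equation}
Throughout, $\int_0^\infty$ means $\lim_{R\to\infty}\int_0^R$, and $\Log$ is the
principal logarithm.

\begin{rem}\label{rem:norm}
Remark~2.1 of \citet{Muramatsu2026} replaces the DC-gain normalization of
\citet{Muramatsu2025} by \eqref{eq:gamma}, and \eqref{eq:S} follows the
discretization rule stated in that paper. However, its display (17b) of the
discrete-time filter still divides by the DC gain $\sum_n\alpha_i(n)$. We read its
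discrete-time theorem with \eqref{eq:gamma}. Proposition~\ref{prop:dc} treats the
other reading, under which the formula is false without an extra hypothesis.
\end{rem}

\section{Sensitivity Integrals of QDOB}
\subsection{Main Results}
One lemma serves both representations. It compares $F$ with the sensitivity
function $S_0$ of the loop without the filter. Define
\begin{equation}\label{eq:S0}
S_0(s):=\frac{s+\wb}{s+\wb+K},\qquad A(s):=\frac{s+\wb-K}{s+\wb+K}.
\end{equation}
Since $(s+\wb)(1-p)+K(1+p)=(s+\wb+K)(1-Ap)$, we have
\begin{equation}\label{eq:factor}
F(s,\xi)=S_0(s)\,\frac{1-p(\xi)}{1-A(s)p(\xi)}.
\end{equation}

\begin{lem}\label{lem:G}
Suppose \eqref{eq:P}. For $\re s>0$ and $|\xi|<1$, the function
\[
G(s,\xi):=\Log\bigl(1-p(\xi)\bigr)-\Log\bigl(1-A(s)p(\xi)\bigr)
\]
is analytic and satisfies
\begin{equation}\label{eq:G}
F(s,\xi)=S_0(s)\,e^{G(s,\xi)},\qquad
|G(s,\xi)|\leq\frac{2K}{|s|}\,\frac{|\xi|}{1-|\xi|}.
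\end{equation}
\end{lem}
\noindent\emph{Proof.} See Appendix~\ref{app:lem}.

\begin{thm}\label{thm:ct}
Suppose \eqref{eq:P}. Then, for every $\varepsilon>0$, the following improper
integral converges and
\begin{equation}\label{eq:ct}
\int_0^\infty\ln|S(\varepsilon+j\omega)|\,d\omega=-\frac{\pi\wb\wc L}{4}.
\end{equation}
\end{thm}
\noindent\emph{Proof.} See Appendix~\ref{app:ct}.

\begin{thm}\label{thm:dt}
Suppose \eqref{eq:P}. Then, for every $\varepsilon>1$,
\begin{equation}\label{eq:dt}
\int_0^{2\pi}\ln|\tilde S(\varepsilon e^{j\Omega})|\,d\Omega
=2\pi\ln(2+2\wb T)-2\pi\ln(2+2\wb T+\wb\wc LT).
\end{equation}
\end{thm}
\noindent\emph{Proof.} See Appendix~\ref{app:dt}.

\medskip
The right-hand sides do not depend on $\varepsilon$. Letting $\varepsilon\to0^+$ in
\eqref{eq:ct} and $\varepsilon\to1^+$ in \eqref{eq:dt} gives Theorems~3.1 and~3.2
of \citet{Muramatsu2026}, with no condition relating $\wa$, $\wb$, and $\wc$.

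The factorization also explains the two values. Closing the loop without the
filter moves its only pole to the left by $K$, and \eqref{eq:ct} is $-\pi/2$ times
that distance. The value in \eqref{eq:dt} is $2\pi\ln S_0(1/T)$. The filter only
redistributes logarithmic gain among frequencies, which is why $\wa$ appears in
neither formula.

The ingredients have precedents. Splitting off the delay-free sensitivity as in
\eqref{eq:factor} is the standard small-gain device of repetitive control
\citep{Hara1988,Srinivasan1991}, and the unfactored fraction is Eq.~(20a) of
\citet{Muramatsu2025}. That a delay removes the contribution from infinity in
\eqref{eq:bode} was shown for a single series delay by \citet{FL1987}. The
rectangle identity \eqref{eq:rect} below is the zero-free case of Littlewood's
lemma \citep{Titchmarsh1939}. The first-order integral and its reading as a pole
shift belong to the rational theory \citep{WuJonckheere1992,Emami2019}, and so
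does the discrete-time step once zeros and poles are excluded. The contribution
here is to combine these ideas so that the single statement \eqref{eq:G} replaces
the stability argument, the construction of a branch of $\log S$, and the analysis
of the arc.

\subsection{Supplementary Results}
The two results of this subsection are not used in the proofs above. The theorems
of \citet{Muramatsu2026} concern limits of shifted integrals, while the numerical
examples there integrate along the frequency axis itself. The same proof shows
that the two agree, even when the sensitivity function vanishes on that axis.

\begin{cor}\label{cor:axis}
Suppose \eqref{eq:P}. Then \eqref{eq:ct} also holds for $\varepsilon=0$, and
\eqref{eq:dt} also holds for $\varepsilon=1$.
\end{cor}
\noindent\emph{Proof.} See Appendix~\ref{app:axis}.

\medskip
Finally, we return to the normalization discussed in Remark~\ref{rem:norm}.

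\begin{prop}\label{prop:dc}
Suppose that each $\gamma_i$ in \eqref{eq:p} is replaced by the DC gain
$\sum_{n=-N}^N\alpha_i(n)$, assumed nonzero.
\begin{enumerate}
\item[(a)] If $\tilde S$ has no zeros or poles in $|z|>1$, then \eqref{eq:dt} holds
for every $\varepsilon>1$.
\item[(b)] There are QDOB parameters for which $\tilde S$ has no poles in
$|z|\geq1$, but the limit of the left-hand side of \eqref{eq:dt} as
$\varepsilon\to1^+$ is strictly greater than the right-hand side.
\end{enumerate}
\end{prop}
\noindent\emph{Proof.} See Appendix~\ref{app:dc}.

\medskip
The hypothesis of (a) is the property taken as given in Appendix~D of
\citet{Muramatsu2026}. With the normalization \eqref{eq:gamma}, it follows from
Lemma~\ref{lem:G}.

\section{Conclusion}
For a delayed real polynomial filter of gain at most one, both sensitivity
integrals of the QDOB equal those of a first-order loop without delays. One
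factorization and one estimate prove this, and the result extends to the frequency
axis. The gain bound cannot simply be omitted: under DC-gain normalization,
passband ripple can produce unstable open-loop poles that raise the discrete-time
integral.

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:G}}\label{app:lem}
By \eqref{eq:P} and the Schwarz lemma (the maximum principle for the polynomial
$p(\xi)/\xi$), we have $|p(\xi)|\leq|\xi|$. Also $|A(s)|\leq1$, because $s+\wb$
has positive real part and so is closer to $K$ than to $-K$. Hence $p$ and $Ap$
both lie in the disk $|u|\leq|\xi|<1$. On this disk $\Log(1-u)$ is analytic, and
its derivative has modulus at most $1/(1-|\xi|)$. Therefore $G$ is analytic,
\eqref{eq:factor} reads $F=S_0e^G$, and
\[
|G|\leq\frac{|p-Ap|}{1-|\xi|}
=\frac{2K}{|s+\wb+K|}\,\frac{|p|}{1-|\xi|}
\leq\frac{2K}{|s|}\,\frac{|\xi|}{1-|\xi|}.\tag*{$\square$}
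\]

\section{Proof of Theorem~\ref{thm:ct}}\label{app:ct}
Let $g(s):=G(s,e^{-Ts})$ for $\re s>0$, so that $\ln|S|=\ln|S_0|+\re g$. With
$a:=\varepsilon+\wb$, the first term gives
\begin{equation}\label{eq:first}
\int_0^\infty\ln|S_0(\varepsilon+j\omega)|\,d\omega
=-\int_0^\infty\!\!\int_a^{a+K}\frac{t}{t^2+\omega^2}\,dt\,d\omega
=-\int_a^{a+K}\frac{\pi}{2}\,dt=-\frac{\pi K}{2},
\end{equation}
where the order of integration can be changed because the integrand is positive.
This is the right-hand side of \eqref{eq:ct}, so it remains to show that $\re g$
integrates to zero.

The function $g$ is real on the positive real axis. By Lemma~\ref{lem:G}, it is
analytic and
\begin{equation}\label{eq:gbound}
|g(s)|\leq\frac{2K}{|s|\,(e^{T\re s}-1)}.
\end{equation}
Take the imaginary part of $\oint g\,ds=0$ around the rectangle
$\varepsilon\leq\re s\leq X$, $0\leq\im s\leq R$. The bottom side contributes
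nothing, since $g$ is real there. The right side tends to zero as $X\to\infty$, by
\eqref{eq:gbound}. This leaves
\begin{equation}\label{eq:rect}
\int_0^R\re g(\varepsilon+j\omega)\,d\omega
=-\int_\varepsilon^\infty\im g(x+jR)\,dx.
\end{equation}
By \eqref{eq:gbound} again, the right-hand side has modulus at most
$\frac{2K}{R}\int_\varepsilon^\infty\frac{dx}{e^{Tx}-1}$, which tends to zero as
$R\to\infty$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:dt}}\label{app:dt}
If $|\xi|<1$, then $(1-\xi)/T$ has positive real part. By Lemma~\ref{lem:G}, the
function
\begin{equation}\label{eq:f}
f(\xi):=F\bigl((1-\xi)/T,\,\xi\bigr)=\tilde S(1/\xi)
\end{equation}
is analytic and zero-free in the unit disk, so $\ln|f|$ is harmonic there. By the
mean value property on $|\xi|=1/\varepsilon$ and by $p(0)=0$, the integral in
\eqref{eq:dt} equals
\[
2\pi\ln|f(0)|=2\pi\ln S_0(1/T)
=2\pi\ln\frac{2+2\wb T}{2+2\wb T+\wb\wc LT}.\tag*{$\square$}
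\]

\section{Proof of Corollary~\ref{cor:axis}}\label{app:axis}
Both $1-p$ and $1-Ap$ have positive real part in Lemma~\ref{lem:G}, so
$|\im g|<\pi$. Put $\eta:=2K/R$. For all $\varepsilon>0$, \eqref{eq:gbound} and
\eqref{eq:rect} give
\begin{equation}\label{eq:unif}
\begin{split}
\biggl|\int_0^R\ln\Bigl|\frac{S}{S_0}(\varepsilon+j\omega)\Bigr|\,d\omega\biggr|
&\leq\int_0^\infty\min\Bigl\{\pi,\frac{\eta}{e^{Tx}-1}\Bigr\}\,dx\\
&=\frac{\pi}{T}\ln\Bigl(1+\frac{\eta}{\pi}\Bigr)
+\frac{\eta}{T}\ln\Bigl(1+\frac{\pi}{\eta}\Bigr).
\end{split}
\end{equation}
The function $S/S_0$ is meromorphic in $\mathbb C$ and not identically zero. On the
compact set $0\leq\re s\leq1$, $0\leq\im s\leq R$, the function $\ln|S/S_0|$ is
therefore a continuous function plus finitely many terms $\pm\ln|s-s_k|$. Each
integral $\int_0^R\ln|\varepsilon+j\omega-s_k|\,d\omega$ is continuous in
$\varepsilon$, so \eqref{eq:unif} holds at $\varepsilon=0$ as well. Its right-hand
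side tends to zero as $R\to\infty$, and \eqref{eq:first} is valid for
$\varepsilon=0$. This proves the continuous-time claim.

In discrete time, $\tilde S$ is rational, and each of its linear factors gives
$\int_0^{2\pi}\ln|\varepsilon e^{j\Omega}-z_k|\,d\Omega
=2\pi\ln\max\{\varepsilon,|z_k|\}$. Hence the left-hand side of \eqref{eq:dt} is
continuous at $\varepsilon=1$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:dc}}\label{app:dc}
The identity \eqref{eq:factor} and the value $f(0)=S_0(1/T)>0$ of the rational
function \eqref{eq:f} do not depend on the normalization. Under the hypothesis
of (a), $f$ is analytic and zero-free in the unit disk, so the mean value argument
of Appendix~\ref{app:dt} applies.

For (b), take $l=1$, $N=4$, $\wa T=5\pi/6$, $\wc L=2$, and $L=\bar LT$, with an
integer $\bar L\geq5$ to be chosen. In the parametrization of
\citet{Muramatsu2026}, this means $N_{\max}=4$ and $\rho=\pi/(2L)$. Dropping the
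index $i$ in \eqref{eq:alpha}, we find
\[
\alpha(0)=\tfrac56,\quad
\pi\alpha(1)=0.21+\tfrac{\sqrt2}{8},\quad
\pi\alpha(2)=-0.085\sqrt3,\quad
\pi\alpha(3)=0.14-\tfrac{\sqrt2}{12},\quad
\alpha(4)=0.
\]
The DC gain $D:=\sum_{n=-4}^4\alpha(n)$ is positive, and
$p(1/z)=z^{-\bar L}H(z)$ with $H(z):=D^{-1}\sum_{n=-4}^4\alpha(n)z^n$. The real
even function $H(e^{j\Omega})$ equals $1$ at $\Omega=0$. Its second derivative
there is
\[
-\frac2D\sum_{n=1}^4n^2\alpha(n)
=\frac{2}{\pi D}\Bigl(\frac{5\sqrt2}{8}+0.34\sqrt3-1.47\Bigr)>0,
\]
since $5\sqrt2/8>0.883$ and $0.34\sqrt3>0.588$. Thus $h:=H(e^{2\pi j/m})>1$ for
some positive integer $m$.

Substitute $z=\exp(2\pi j/m+\zeta/\bar L)$ and let $\bar L\to\infty$ through
multiples of $m$. Then $1-p(1/z)$ converges to $1-he^{-\zeta}$, locally uniformly
in $\zeta$. The limit has an isolated zero at $\zeta=\ln h>0$. By Hurwitz's theorem
\citep{Titchmarsh1939}, for large $\bar L$ the function $1-p(1/z)$ has a zero with
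$\re\zeta>0$. Fix such an $\bar L$. Then $p(\xi_0)=1$ for some $\xi_0$ with
$0<|\xi_0|<1$.

Here $K=\wb$ and $A(s)=s/(s+2\wb)$, so $|A((1-\xi)/T)|\leq1/(\wb T)$ for
$|\xi|\leq1$. The polynomial $p$ does not depend on $\wb$, and we choose
$\wb T>\max_{|\xi|\leq1}|p(\xi)|$. By \eqref{eq:factor}, $f$ is then analytic on the
closed unit disk and vanishes at $\xi_0$. Jensen's formula \citep{Titchmarsh1939}
gives
\[
\lim_{\varepsilon\to1^+}\int_0^{2\pi}\ln|\tilde S(\varepsilon e^{j\Omega})|\,d\Omega
=2\pi\ln f(0)+2\pi\sum_k\ln\frac{1}{|\xi_k|},
\]
where the $\xi_k$ are the zeros of $f$ in the open unit disk, counted with
multiplicity. The first term is the right-hand side of \eqref{eq:dt}, and the sum
is positive because it includes $\xi_0$.\hfill$\square$

\end{document}
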